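# LOCAL EXTREMES, RESIDUALS AND RIDGES

Claude

*Autonomous unpublished manuscript*

Davies and Kovac (2001) count the peaks of a noisy curve by finding the simplest function whose residuals look like white noise. This paper shows that for images the principle fails, whatever definition of white noise is used. Consider data on a grid of dimension $d\ge2$ with Gaussian errors of standard deviation $\sigma$. For every signal whose range is at most $c_d\sigma$ there is a function with a single local maximum whose residuals are *exactly* white noise. The constant $c_d>0$ does not depend on the sample size $n$. In the plane the data nevertheless contain the required information. For known $\sigma$ an estimator is constructed which, for every signal, shows no spurious local maximum with probability at least $1-1/n$. On Hölder signals it converges uniformly at the rate $(\log n)^{-1/4}$. No estimator which is guaranteed not to overcount local maxima has a better uniform rate.

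Section 1 states the problem. Residual criteria are treated in Section 2, the estimator in Section 3 and the lower bound in Section 4. Section 5 is a short conclusion and Section 6 contains the proofs.

*Key words and phrases.* Nonparametric regression, local extremes, images, residuals, coupling, one-sided inference, minimax rates.

## 1. Introduction.

**1.1. Simple signals and white residuals.** Consider observations $Y(x)$ at the $n=L^d$ sites of the grid $G=\{1,\dots,L\}^d$, where $L\ge8$ is a power of 2. Two sites are neighbors if they differ by 1 in one coordinate and agree in the others. Paths and connected sets are defined accordingly, and distances on lattices are measured in the supremum norm.

A *peak* of a function $g$ is a connected component of a set $\{g\ge a\}$ on which $g$ is identically $a$. It is thus a local maximum, possibly with a flat top. Distinct peaks are disjoint, and every component of a set $\{g\ge a\}$ contains a peak. We denote the number of peaks by $N(g)$.

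For $d=1$ Davies and Kovac (2001) first decide what it means for residuals to look like white noise. They then minimize the number of local extremes among the functions whose residuals qualify. One of their definitions restricts runs of signs and the other restricts sums over dyadic intervals. To cover all possible definitions at once, we call any nonempty Borel set $\mathcal R\subset\mathbb R^G$ a *residual criterion*.

THE RESIDUAL PROBLEM. Determine $K_{\mathcal R}=\min\{N(g):Y-g\in\mathcal R\}$.

In their discussion of that paper Mammen and van de Geer (2001) ask how the approach extends to higher dimensions, and they name the number of modes as a possible measure of simplicity. The difficulty is that two peaks of an image can be joined by a ridge one site wide. Sums over squares are poor at detecting such a ridge, but one might hope to detect it with sums over paths, percolation clusters or nonlinear statistics. We show that no choice of $\mathcal R$ succeeds, and we determine what can be achieved in the plane by other means.

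**1.2. Test beds.** Procedures are evaluated on the test bed
$$Y(x)=f(x)+\sigma Z(x),\qquad x\in G,\tag{1.1}$$
where the $Z(x)$ are independent standard normal variables. The scale is known and we set $\sigma=1$.

A statistic $K$ is *honest at level $\alpha$* if $\mathbf P_f(K\le N(f))\ge\alpha$ for every $f$. The *level* of a criterion is $\alpha=\mathbf P(Z\in\mathcal R)$, and $K_{\mathcal R}$ is honest at this level. The events $\{K_{\mathcal R}\le k\}$ are analytic sets, so their probabilities are well defined.

To measure the size of peaks, call sites $x_1,\dots,x_k$ *$a$-separated* if no two of them, $x_i$ and $x_j$, are joined by a path on which $f\ge\min\{f(x_i),f(x_j)\}-a$. The largest such $k$ is denoted by $N_a(f)$. It is the number of peaks of prominence exceeding $a$. We have $N_0=N$, and
$$\|g-f\|_\infty\le a/2\quad\text{implies}\quad N(g)\ge N_a(f).\tag{1.2}$$

A useful example is the sine wave
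$$f(x)=\delta\sin^2(\pi kx_1/L),\qquad 2k\text{ a divisor of }L,\tag{1.3}$$
for which $N_a(f)=N(f)=k$ if $a<\delta$. Fix $k\ge2$ and $\alpha\in(1/2,1)$. The table gives the order of the amplitude $\delta$ needed by a procedure which is honest at level $\alpha$ in order to find all $k$ peaks with probability $\alpha$.

| Dimension | Procedure | Amplitude |
|---|---|---|
| $d=1$ | multiresolution criterion | at most $(\log n/n)^{1/2}$ |
| $d\ge2$ | best residual criterion | $1$ (Theorems 1 and 2) |
| $d=2$ | best honest procedure | $(\log n)^{-1/4}$ (Theorems 3 and 4) |

The first line is the familiar comparison of averages near the maxima and the minima. The other two are proved here.

**1.3. Restrictions.** We count local maxima. Local minima are treated by changing signs. The sum of the two counts is a different measure of simplicity when $d\ge2$, and our negative results do not cover it. The estimator of Section 3 can be calculated in polynomial time, but its constants are far too large for practical use. Its purpose is to identify the optimal rate.

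**1.4. Previous work.** One-sided inference for the number of modes goes back to Donoho (1988). For curves it is developed further by Davies, Kovac and Meise (2009) and by Bauer, Munk, Sieling and Wardetzky (2017). A multiresolution criterion for images is used by Hotz et al. (2012) to choose the amount of smoothing. Langovoy, Wittich and Davies (2011) use percolation to detect objects.

Inference for peaks in higher dimensions is studied by Genovese, Perone-Pacifico, Verdinelli and Wasserman (2016), Cheng and Schwartzman (2017) and Henneuse (2024). These papers assume regularity of the signal or work with a smoothed version of it. Here honesty is required for every $f$, as in Davies and Kovac (2001).

The closest work mathematically concerns the detection of a path of elevated mean $\mu$ in planar white noise. For directed paths Arias-Castro, Candès, Helgason and Zeitouni (2008) and Chatterjee and Zeitouni (2018) show that detection is possible if $\mu\gg(\log n)^{-1/2}$. They show that it is impossible if $\mu\ll(\log n)^{-1}(\log\log n)^{-1/2}$. Their upper bounds also hold for undirected paths.

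We borrow two ideas from this literature. The iteration of quadratic forms in Section 3 is due to Chatterjee and Zeitouni, who were motivated by Lacoin (2010). It has to be adapted here because the signal off the path is arbitrary. Lower bounds based on the intersections of two random paths are used by Arias-Castro et al., following Benjamini, Pemantle and Peres (1998). The bound just quoted loses logarithmic factors, and Section 4 uses a different random path to avoid this loss.

## 2. Residual criteria.

**2.1. Filling between two bounds.** Let $l\le u$ be functions on a finite connected graph. Define $g_{l,u}(x)$ to be the largest $a$ such that $x$ is joined, within $\{u\ge a\}$, to a point at which $l\ge a$. This is the grayscale reconstruction of mathematical morphology [Vincent (1993)]; see also Gray, Kammer, Löffler and Silveira (2012). The following is immediate from the definition.

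LEMMA 1. *We have $l\le g_{l,u}\le u$. Every component of $\{g_{l,u}\ge a\}$ is a component of $\{u\ge a\}$ and contains a point at which $l\ge a$.*

**2.2. Behavior on test beds.** Partition $G$ into cubes of side 4, which we call *tiles*.

THEOREM 1. *For each $d\ge2$ there is a constant $c_d>0$ with the following property. Consider the test bed* (1.1), *where $f$ varies by at most $c_d$ on each tile. Then, on an extension of the probability space, there is a random function $g$ such that $Y-g$ is exactly standard Gaussian white noise and*
$$N(g)\le N_{c_d}(f)\quad\text{almost surely}.$$
*Consequently every residual criterion of level $\alpha$ satisfies*
$$\mathbf P_f\big(K_{\mathcal R}\le N_{c_d}(f)\big)\ge\alpha.$$
*In particular $\mathbf P_f(K_{\mathcal R}=1)\ge\alpha$ for every $f$ with $\max f-\min f\le c_d$.*

The theorem is not asymptotic, and the criterion may even be chosen with knowledge of $f$. The condition on tiles holds for large $n$ whenever $f$ is sampled from a fixed continuous function. No definition of white noise therefore makes the residual problem consistent for all smooth signals.

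The proof rests on the fact that a small shift of a whole Gaussian vector can be undone, with probability one, by raising a single coordinate.

LEMMA 2. *For each $M$ there is a $c>0$ such that the following holds for every $h\in[0,c]^M$. There are standard normal vectors $Z$ and $Z'$ in $\mathbb R^M$ with*
$$Z'=Z-h+e,$$
*where almost surely $e\ge0$ and at most one coordinate of $e$ is nonzero.*

We use the lemma to fill in the shallow valleys of $f$ at the price of one pit in each tile. For $d=1$ a pit separates two peaks. For $d\ge2$ one can walk round it.

Peaks of sufficiently large prominence can be found from the residuals. Let $\rho$ be the smallest power of 2 with $\rho\ge\log n$, and put $A=(2\log(2d)+4)^{1/2}$. The *path criterion* requires the sum of the residuals along every self-avoiding path of $\rho$ sites to be at most $A\rho$ in absolute value.

THEOREM 2. *The path criterion has level at least $1-1/n$. If $f$ varies by at most 1 along every path of at most $\rho$ sites, then*
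$$\mathbf P_f\big(K_{\mathcal R}\ge N_{4A+2}(f)\big)\ge1-1/n.$$

## 3. The block method.

**3.1. Signs and quadratic forms.** From now on $d=2$. The function $g$ of Theorem 1 depends on the noise, and it is the search over all candidate functions which lets it in. The following method examines, at each scale, the residuals of only one candidate. This candidate is calculated from a separate part of the data.

Let $s\ge s_0$ be an integer, where $s_0$ is an absolute constant fixed in Section 6.3. Put
$$q=\lceil\log_2s\rceil,\quad r_i=4^{s-i},\quad R_i=2^{r_i},\quad B=R_0\cdots R_{q-1},\quad S=4\rho B.$$
Only scales $s$ with $S\le L$ are used. Partition $G$ into *blocks* of side $B$ and into *cells* of side $S$.

Sites with both coordinates even are called *pilot sites*. For a cell $Q$ let $t(Q)$ be the mean of $Y$ over its pilot sites, and write $t(x)=t(Q)$ for $x\in Q$. Set $X^0(x)=0$ at the pilot sites and
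$$X^0(x)=\operatorname{sgn}\big(|Y(x)-t(x)|-z_0\big),\qquad z_0=\Phi^{-1}(3/4),$$
at the other sites. Given the pilot observations these signs are independent with means $\mu(f(x)-t(x))$, where
$$\mu(\theta)=1-2\{\Phi(z_0-\theta)-\Phi(-z_0-\theta)\}.$$
The function $\mu$ is even and increases with $|\theta|$. It satisfies $0\le\mu(\theta)\le\theta^2$ and $\mu''(0)>0$. We define $\delta_s>0$ by $\mu(\delta_s)=2^{15-s}$, so that $2^{-s/2}\le\delta_s\le C2^{-s/2}$.

The signs are combined in $q$ stages. The variables $X^i$ of stage $i$ are indexed by a square lattice, which we divide into squares of side $R=R_i$. Write $r=r_i$. For $x\ne y$ in the same square let $D(x,y)$ be the side of the smallest dyadic square containing both. Each square of side $R$ gives one variable of the next stage,
$$X^{i+1}=\sum_{x\ne y}\kappa_{xy}X^i(x)X^i(y),\qquad\kappa_{xy}=\frac1{2R\sqrt r\,D(x,y)}.\tag{3.1}$$
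At stage $q$ there is one variable for each block.

Put $\lambda_i=R_i^{4/5}$ for $i<q$ and $\lambda_q=2^s$. A block raises an *alarm* if, for some $i$, one of its variables of stage $i$ exceeds $\lambda_i$.

**3.2. Runs of alarms.** A *chain* is a sequence of distinct points of a square lattice in which consecutive points are at distance at most 3. Its *span* is the distance between its ends. The scale $s$ is *accepted* if every chain of $\rho$ blocks contains fewer than $\rho/2$ alarms. There are at most $n48^\rho$ such chains, so this can be checked in polynomial time.

Let $Q^+$ be the union of $Q$ and the at most eight cells surrounding it. For an accepted scale put
$$l(Q)=t(Q)-\delta_s,\qquad u(Q)=\max_{Q'\subset Q^+}t(Q')+\delta_s,\qquad\hat f_s=g_{l,u}.$$
The function $\hat f_s$ is calculated on the lattice of cells and then regarded as a function on $G$.

The scale is chosen by the rule of Lepski (1990). We set $\hat f=\hat f_s$ for the largest accepted $s$ such that $\|\hat f_s-\hat f_{s'}\|_\infty\le4\delta_{s'}$ for all accepted $s'<s$. If no scale is accepted we set $\hat f=0$.

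**3.3. Behavior on test beds.**

THEOREM 3. *Consider the test bed* (1.1) *with $d=2$.*

(a) *For every $f$, with probability at least $1-1/n$ each peak of $\hat f$ contains a peak of $f$. In particular $N(\hat f)$ is honest at level $1-1/n$.*

(b) *There is an absolute constant $C$ with the following property. Suppose that $|f(x)-f(y)|\le H(|x-y|/L)^\beta$ for all $x,y$, where $0<\beta\le1$, and that $n\ge n_0(\beta,H)$. Then with probability at least $1-1/n$,*
$$\|\hat f-f\|_\infty\le a_n:=C(\beta\log n)^{-1/4}\qquad\text{and}\qquad N(\hat f)\ge N_{2a_n}(f).$$

The method does not require $\beta$ or $H$.

## 4. Hidden ridges.

The rate of Theorem 3 cannot be improved, however smooth the signal may be.

THEOREM 4. *Consider the test bed* (1.1) *with $d=2$. For each $\varepsilon>0$ there is a $c>0$ with the following property. If $K$ is honest at level $\alpha$ and $f$ is the sine wave* (1.3) *with $0<\delta\le c(\log n)^{-1/4}$, then*
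$$\mathbf P_f(K\le1)\ge\alpha-\varepsilon.$$
*In particular, if $k\ge2$ and $\tilde f$ is any estimator for which $N(\tilde f)$ is honest at level $\alpha$, then $\|\tilde f-f\|_\infty\ge\delta/2$ with probability at least $\alpha-\varepsilon$.*

The peaks are joined by a random ridge containing pits which cancel its mean. The ridge has to be as unpredictable as possible. Call a connected set of tiles a *corridor* if it meets every column of tiles.

PROPOSITION 1. *There are an absolute constant $C$ and, for each $L$, a random corridor $\Gamma$ such that, for an independent copy $\Gamma'$,*
$$\mathbf E\,|\Gamma\cap\Gamma'|^k\le k!\,(C\log L)^k,\qquad k=1,2,\dots.$$

The same second moment argument then shows that an undirected crossing of a square with elevated mean $\mu$ cannot be detected if $\mu\ll(\log n)^{-1/2}$. This is the order of the upper bound of Chatterjee and Zeitouni (2018). The proposition says nothing about directed paths.

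## 5. Conclusion.

For curves, minimizing the number of peaks subject to white residuals is both honest and sensitive. On grids of higher dimension it remains honest, but it misses all peaks below a fixed multiple of the noise level in any signal which varies slowly on tiles. This holds for every sample size and every criterion. In the plane such peaks can still be certified for Hölder signals, down to a prominence of exact order $(\log n)^{-1/4}$. Checking the residuals of all candidate functions is therefore strictly weaker than honest inference. We have not settled the corresponding questions for unknown $\sigma$ or for the total number of maxima and minima.

## 6. Proofs.

The letters $c$ and $C$ denote positive constants which may change from line to line.

### 6.1. Proof of Theorem 1.

*Proof of Lemma 2.* Suppose that $0\le h_j\le c\le1$. Let $p$ be the standard normal density, and put $p_j(v)=p(v+h_j)$ and $\nu_j=\min(p,p_j)$. The function $p_j-\nu_j$ is supported to the left of $-h_j/2$, and $p-\nu_j$ is supported to the right of it. Both have the same integral $\varepsilon_j\ge h_j/3$. Moreover
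$$|p_j-p|(v)\le(e^{c(|v|+1)}-1)\,\nu_j(v),\qquad|p_j-p|(v)\le Ch_je^{-v^2/4}.\tag{6.1}$$

We construct pairs $(U_j,V_j)$ independently for each $j$. With probability $1-\varepsilon_j$ let $U_j=V_j$ have density $\nu_j/(1-\varepsilon_j)$. Otherwise let $U_j$ and $V_j$ be independent with densities $(p_j-\nu_j)/\varepsilon_j$ and $(p-\nu_j)/\varepsilon_j$. In this second case $U_j<V_j$, and by (6.1) each of them exceeds $v$ in absolute value with probability at most $Ce^{-v^2/4}$. The vectors $U$ and $V$ are distributed as $Z-h$ and $Z$.

Let $E=\{j:U_j\ne V_j\}$ and $k=|E|$. We pass from $U=W_0$ through $W_1,\dots,W_{k-1}$ to $V=W_k$ by switching one coordinate at a time. To fix the order, find the number of largest absolute value among the $U_j$ and $V_j$ with $j\in E$. If it is $U_j$, switch $j$ first. If it is $V_j$, switch $j$ last. Take the remaining coordinates in their natural order. The extreme number then appears in none of the intermediate points $W_1,\dots,W_{k-1}$.

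Let $\Omega=\mathbf E\sum_{0<i<k}\delta_{W_i}$ be the occupation measure of the intermediate points. We bound its density at $w$ by summing over the set $E$ and the subset of coordinates already switched. There are at most $3^M$ such pairs. For each of them the visible coordinates contribute at most
$$\prod_{j\notin E}\nu_j(w_j)\prod_{j\in E}|p_j-p|(w_j).$$
The hidden values are independent of the visible ones, and one of them must be at least $v=\max_{j\in E}|w_j|$ in absolute value. By (6.1) the density of $\Omega$ is therefore at most
$$\prod_j\nu_j(w_j)\cdot CM3^M\max_{2\le k\le M}\ \sup_{v\ge0}\,(e^{c(v+1)}-1)^ke^{-v^2/4}.$$
The factor following the product tends to zero with $c$. For small $c$ we thus have $\Omega\le\nu$, where $\nu$ is the measure with density $\prod_j\nu_j$.

Now let $\pi$ be the sum of the measure $\mathbf E\sum_{i=1}^k\delta_{(W_{i-1},W_i)}$ and the nonnegative measure $\nu-\Omega$ placed on the diagonal. Since $\nu=\mathbf P(U\in\cdot\,,k=0)$, the first marginal of $\pi$ is
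$$\mathbf P(U\in\cdot\,,k\ge1)+\Omega+(\nu-\Omega)=\mathbf P(U\in\cdot\,).$$
In the same way the second marginal is the law of $V$. The measure $\pi$ is carried by pairs whose second member is obtained from the first by raising at most one coordinate. We take $(Z-h,Z')$ to have law $\pi$. □

*Proof of the theorem.* Let $2c_d$ be the constant of Lemma 2 for $M=4^d$. For a tile $T$ put $f^*(T)=\max_Tf$. On the lattice of tiles define $f_1=g_{l,u}$ with $l=f^*-c_d$ and $u=f^*$.

We first show that $N(f_1)\le N_{c_d}(f)$. Let $P_i$ be the peaks of $f_1$ and $a_i$ their levels. By Lemma 1, $P_i$ is a component of $\{f^*\ge a_i\}$ and contains a site $x_i$ with $f(x_i)\ge a_i+c_d$. Suppose that $a_i\le a_j$ and that $x_i$ and $x_j$ are joined by a path on which $f\ge\min\{f(x_i),f(x_j)\}-c_d$. All tiles on this path have $f^*\ge a_i$. Hence $x_j\in P_i$ and $i=j$. The $x_i$ are thus $c_d$-separated.

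The function $h=f_1+c_d-f$ takes values in $[0,2c_d]$. Apply Lemma 2 independently in each tile. This gives a white noise $Z'=Z-h+e$, and we put
$$g=Y-Z'=f_1+c_d-e.$$
Call a site with $e>0$ a pit. Each tile contains at most one pit. As $d\ge2$, the other sites of a tile form a connected set. Adjacent tiles are joined by at least four disjoint edges, so some edge between them avoids the pits.

From every site there is therefore a path on which $g$ does not decrease and which ends at a site of some $P_i$ other than a pit. The sites of $P_i$ other than pits form a connected set on which $g$ is constant. A nondecreasing path cannot leave a peak of $g$, so every peak of $g$ contains one of these sets. Hence $N(g)\le N(f_1)$.

Finally, $Z'\in\mathcal R$ with probability $\alpha$, and on this event $K_{\mathcal R}\le N(g)$. □

The theorem also holds for Cauchy noise. In that case $p_j-p$ again changes sign only at $-h_j/2$, and $|p_j-p|\le Cc\,\nu_j$ everywhere. This gives $\Omega\le\nu$ for small $c$ in any order of switching.

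### 6.2. Proof of Theorem 2.

There are at most $n(2d)^\rho$ paths, so $\mathbf P(Z\notin\mathcal R)\le n(2d)^\rho e^{-A^2\rho/2}\le1/n$.

Suppose that $Z\in\mathcal R$ and $Y-g\in\mathcal R$. Then every self-avoiding path of $\rho$ sites contains a site with $g-f\le2A$ and a site with $g-f\ge-2A$. Let $x_1,\dots,x_k$ be $(4A+2)$-separated for $f$. On such a path starting at $x_i$ choose $x_i'$ with $g(x_i')\ge f(x_i)-2A-1$.

Suppose that $x_i'$ and $x_j'$, $i\ne j$, are joined by a self-avoiding path on which $g\ge\min\{g(x_i'),g(x_j')\}$. If it has fewer than $\rho$ sites, then $f\ge f(x_i)-2$ on it. Otherwise each of its sites lies on a subpath of $\rho$ sites, which gives
$$f\ge\min\{g(x_i'),g(x_j')\}-2A-1\ge\min\{f(x_i),f(x_j)\}-4A-2$$
on the whole path. Both cases contradict the separation of $x_i$ and $x_j$. Hence $N(g)\ge k$. □

### 6.3. Proof of Theorem 3.

In the next two lemmas we condition on the pilot observations. The variables of any one stage are then independent, and so are the alarms of different blocks. Write $m$ and $v$ for means and variances. All means are nonnegative by (3.1).

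Call a block *hot* if, for some $i$, one of its variables of stage $i$ has mean exceeding $2\lambda_i$. Put $p=10^{-7}$. We shall use the bounds $s\le2^q<2s$ and $r_i\ge4^s/s^2$ for $i<q$.

LEMMA 3. *The following hold if $s_0$ is large enough.*

(i) *If the signs at the nonpilot sites of a block are fair, it raises an alarm with probability at most $p/2$.*

(ii) *A hot block raises an alarm with probability at least $1-p$.*

*Proof.* Consider one step (3.1), regarding $\kappa$ as a symmetric matrix with zero diagonal. The new mean and variance are
$$m'=\sum_{x,y}\kappa_{xy}m_xm_y,\qquad v'=4\sum_xv_x(\kappa m)_x^2+2\sum_{x,y}\kappa_{xy}^2v_xv_y.\tag{6.2}$$
For each $x$ and $1\le j\le r$ there are $\frac344^j$ points $y$ with $D(x,y)=2^j$. Hence $\sum_y\kappa_{xy}^2=3/(16R^2)$.

(i) All means vanish, and by (6.2) all variances are at most 1. A polynomial $X$ of degree $k$ in independent fair signs satisfies $\mathbf EX^4\le9^k(\mathbf EX^2)^2$ [Bonami (1970)]. The variables of stage $i$ have degree $2^i<2s$, and for $i<q$ a block contains at most $R_i^{8/3}$ of them. The probability of an alarm is therefore at most
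$$\sum_{i<q}81^sR_i^{8/3-16/5}+4^{-s},$$
which tends to zero as $s\to\infty$.

(ii) Suppose that in one step $m_x\le2R^{4/5}$ and $v_x\le1+\epsilon m_x^2$ for all $x$, where $\epsilon\le1$. We claim that for large $r$,
$$v'\le1+(6\epsilon+50/r)\,m'^2.\tag{6.3}$$

Let $D(y,z)=2^j$. If $x$ lies in the dyadic square of side $2^j$ containing $y$ and $z$, then one of $D(x,y)$ and $D(x,z)$ equals $2^j$. If not, the two are equal. This gives
$$\sum_{x\ne y,z}\frac1{D(x,y)D(x,z)}\le3+\frac34(r-j)\le\frac{3R}{D(y,z)},$$
and so $(\kappa^2)_{yz}\le2\kappa_{yz}/\sqrt r$ for $y\ne z$. With $E=R^{-2}\sum m_x^2$ it follows that
$$\sum_x(\kappa m)_x^2\le2m'/\sqrt r+3E/16.$$
Since all terms are nonnegative, $\sum_xm_x^2(\kappa m)_x^2$ and $\sum\kappa_{xy}^2m_x^2m_y^2$ are both at most $m'^2$. Thus (6.2) gives
$$v'\le\tfrac38+8m'/\sqrt r+\tfrac32E+6\epsilon m'^2.$$

Put $F=\sum m_x$, so that $E\le2R^{-6/5}F$. If $F\le R$, then $E\le2R^{-1/5}$. If $F>R$, then for large $r$,
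$$m'\ge\frac{F^2-2R^{4/5}F}{2R^2\sqrt r}\ge\frac{F^2}{4R^2\sqrt r},\qquad\text{and so}\qquad E\le8R^{-1/5}\sqrt r\,m'.$$
In both cases $\frac32E\le\frac18+2m'/\sqrt r$ for large $r$. As $10m'/\sqrt r\le\frac12+50m'^2/r$, this proves (6.3).

In a hot block take the first stage $i$ at which some mean $m$ exceeds $2\lambda_i$. We may apply (6.3) to all earlier steps, starting with $\epsilon=0$. The variable in question has variance at most $1+\epsilon m^2$, with $\epsilon\le25\cdot6^q4^{-s}\le200s^34^{-s}$. By Chebyshev's inequality it is at most $\lambda_i$ with probability at most $\lambda_i^{-2}+4\epsilon$. This tends to zero as $s\to\infty$. □

Call a site *bad* if $|f(x)-t(x)|>\delta_s$. A *$*$-path* is a chain whose steps have length 1, so that diagonal steps are allowed.

LEMMA 4. *If there is a $*$-path of bad sites with span at least $S-1$, then there is a chain of $\rho$ hot blocks.*

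*Proof.* No two pilot sites are consecutive on a $*$-path. Deleting them leaves a chain of span at least $S-3$ on which the means of stage 0 are at least $a_0=2^{15-s}$.

Suppose that at stage $i$ there is a chain of span $\Delta\ge R$ on which all means are at least $a_i$. For a point $z$ of the chain choose a set $V$ of $R/4$ consecutive points including $z$. Let $5\le j\le r$. The set $V$ splits into $R2^{-j}$ pieces of diameter less than $2^j$, so it meets at most $4R2^{-j}$ dyadic squares of side $2^j$. By the Cauchy–Schwarz inequality, the number of ordered pairs of distinct points of $V$ which share such a square is at least
$$R2^j/64-R/4\ge R2^j/128.$$
Since $1/D\ge\frac12\sum_{j\le r}2^{-j}1\{D\le2^j\}$, the sum of $1/D(x,y)$ over the pairs in $V$ which share a square of side $R$ is at least $rR/512$.

The set $V$ meets at most four squares of side $R$, each equal to or touching the square of $z$. One of them therefore has mean at least
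$$a_{i+1}=2^{-12}\sqrt{r_i}\,a_i^2.$$
Select such a square for each $z$, and then erase loops. The result is a chain at stage $i+1$ with span at least $\Delta/R-3$.

By induction the span at stage $i$ is at least $(S-3)/(R_0\cdots R_{i-1})-4$. This is at least $R_i$ for $i<q$ and at least $3\rho$ for $i=q$. The recursion has the solution $a_i=2^{13+i-s}4^{2^i}$, so $a_q\ge2^{13+s}>2\lambda_q$. The final chain thus consists of at least $\rho$ hot blocks. □

*Proof of* (a). If the $*$-path of Lemma 4 exists, Lemma 3(ii) shows that the scale is accepted with conditional probability at most $2^\rho p^{\rho/2}\le n^{-3}$. With probability at least $1-1/n$ there is therefore no such $*$-path at any accepted scale. We work on this event.

Every cell $Q$ is then crossed from left to right by a path of sites which are not bad. Otherwise, by planar duality, it would be crossed from top to bottom by a $*$-path of bad sites. On this crossing $f\ge l(Q)$.

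Next let $W$ be a connected set of diameter at least $S-1$ which meets a cell $Q$. Then $W\cap Q^+$ contains a path of span at least $S-1$, and hence a site which is not bad. It follows that
$$\min_Wf\le u(Q).\tag{6.4}$$

Let $P$ be a peak of $\hat f_s$ at level $a$. By Lemma 1 it is a component of $\{u\ge a\}$ and contains a cell with $l\ge a$. Let $W$ be the component of $\{f\ge a\}$ which contains the crossing of this cell. By (6.4) every cell meeting $W$ has $u\ge a$. These cells form a connected set, so $W\subset P$. The set $W$ contains a peak of $f$, which proves the claim. If no scale is accepted the claim is trivial.

*Proof of* (b). Let $s^*$ be the largest scale with $B\le L^{\beta/4}$. Since $4^s\le\log_2B\le4^{s+1}/3$, we have $\delta_{s^*}\le C(\beta\log n)^{-1/4}$.

Fix $s\le s^*$. With probability at least $1-n^{-2}$ every $t(Q)$ is within $5\sqrt{\log n}/S$ of its expectation. On this event, for $x\in Q$ and $Q'\subset Q^+$,
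$$B\,|f(x)-t(Q')|\le BH(3S/L)^\beta+5\sqrt{\log n}/(4\rho)=o(1),\tag{6.5}$$
uniformly in $s\le s^*$.

As $\mu(\theta)\le\theta^2$, the signs in a block can be coupled with fair signs so that they all agree with probability $1-o(1)$. By Lemma 3(i) each block raises an alarm with probability at most $p$. The scale is therefore rejected with conditional probability at most $n48^\rho2^\rho p^{\rho/2}\le n^{-2}$. If it is accepted, then (6.5) and $l\le\hat f_s\le u$ give
$$\|\hat f_s-f\|_\infty\le\delta_s+1/B\le2\delta_s.$$

With probability at least $1-1/n$ all scales $s\le s^*$ are accepted and satisfy this bound. The selected scale is then at least $s^*$, and $\|\hat f-f\|_\infty\le6\delta_{s^*}$. The bound on $N(\hat f)$ follows from (1.2). □

### 6.4. Proof of Theorem 4.

Let $h=\delta-f$, and let $\Gamma$ be the corridor of Proposition 1. In each tile of $\Gamma$ choose a pit uniformly and independently. Put $\theta=-15h$ at the pits, $\theta=h$ at the other sites of $\Gamma$ and $\theta=0$ elsewhere. Let $g=f+\theta$.

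We show that $N(g)=1$. The sites of $\Gamma$ other than pits form a connected set $W$ on which $g$ takes its maximal value $\delta$. It suffices to join every site to $W$ by a nondecreasing path.

A pit has a neighbor in $W$. A column with $f=\delta$ has $g=\delta$ throughout and meets $W$. From any other site outside $\Gamma$, move horizontally in a direction in which $f$ increases until such a column or $\Gamma$ is reached. If the next step would land on a pit, first take one vertical step within the current tile. This gives the required path.

Let $\overline{\mathbf P}$ be the mixture of the laws $\mathbf P_g$. By honesty $\overline{\mathbf P}(K\le1)\ge\alpha$. For an independent copy $\theta'$ of $\theta$,
$$1+\chi^2(\overline{\mathbf P},\mathbf P_f)=\mathbf E\exp\langle\theta,\theta'\rangle.$$
Given $\Gamma$ and $\Gamma'$, the inner product is a sum of $|\Gamma\cap\Gamma'|$ independent terms. Each has mean zero and absolute value at most $240\delta^2$. Hoeffding's lemma and Proposition 1 give
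$$1+\chi^2\le\mathbf E\exp\big(C\delta^4|\Gamma\cap\Gamma'|\big)\le(1-C\delta^4\log L)^{-1}$$
when $\delta^4\log L$ is small. The total variation distance is thus at most $\varepsilon$ if $c$ is small enough. The last assertion follows from (1.2). □

### 6.5. Proof of Proposition 1.

We identify the tiles with closed squares of side $\eta=4/L$ in the unit square of $\mathbb C$. Put $\tau=\eta^2/4$ and $J=\log(1/\tau)$. The corridor will follow a curve whose derivative is the exponential of a weak logarithmically correlated Gaussian field. The representation of chord-arc curves by exponentials of functions of small mean oscillation is classical [Coifman and Meyer (1983)].

*Step 1. A Hilbert space.* Let $\mathcal H$ be the space of complex $2\pi$-periodic functions with norm
$$\|\psi\|^2=\sum_m(1+|m|+\tau m^2)|\hat\psi_m|^2.$$
With absolute constants this is equivalent to
$$\int|\psi|^2+\iint\frac{|\psi(s)-\psi(t)|^2}{\operatorname{dist}(s,t)^2}\,ds\,dt+\tau\int|\psi'|^2.$$
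Write $\psi_I$ for the mean of $\psi$ over an interval $I$, and $\operatorname{osc}_I\psi$ for the root mean square of $\psi-\psi_I$ over $I$.

Let $\mathcal T_k$ be the set of points $0=t_0<t_1<\dots<t_k\le1$ for which all the intervals $I_i=[t_{i-1},t_i]$ have length at least $\tau$. On $\mathcal T_k$ we have
$$\sum_i(\operatorname{osc}_{I_i}\psi)^2\le C\|\psi\|^2,\tag{6.6}$$
$$\sum_i|\psi(t_i)-\psi_{I_i}|^2\le CJ\|\psi\|^2,\tag{6.7}$$
$$\min\{\|\psi\|:\psi_{I_i}=x_i\text{ for all }i\}\le C\Big(\sum_i|x_i|^2\Big)^{1/2},\qquad x\in\mathbb C^k.\tag{6.8}$$

Inequality (6.6) follows from the double integral.

For (6.7), cut $I_i$ into consecutive intervals whose lengths halve toward $t_i$, stopping after $O(J)$ intervals when the distance to $t_i$ is below $\tau$. The squared differences of consecutive means are bounded by constant multiples of the double integral over disjoint rectangles in $I_i^2$. The first mean differs from $\psi_{I_i}$ by at most $\sqrt2\operatorname{osc}_{I_i}\psi$. The last differs from $\psi(t_i)$ by at most $(\tau\int_{I_i}|\psi'|^2)^{1/2}$. Now apply the Cauchy–Schwarz inequality.

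For (6.8), place a tent of height $2x_i$ on each $I_i$. A tent of height 1 on $I_i$ has bounded norm, and at most two tents contribute at any pair $(s,t)$.

*Step 2. The curve.* Let $\zeta_m$ be independent standard complex normal variables, and put
$$\phi(t)=b\sum_m\frac{\zeta_me^{imt}}{(1+|m|+\tau m^2)^{1/2}},\qquad b=b_0/\sqrt J.$$
Then $\mathbf E|\phi(t)|^2\le Cb^2J$ and $\mathbf E|\phi(s)-\phi(t)|^2\le Cb^2|s-t|/\tau$.

Let $\mathcal G$ be the closed convex set of continuous functions on $[0,1]$ satisfying
$$\sup_I\operatorname{osc}_I\psi\le\epsilon_0,\qquad|\psi_{[0,1]}|\le\epsilon_0,\qquad\sup|\psi|\le J/2.$$
By the inequality of John and Nirenberg (1961), the proportion of $I$ on which $|\psi-\psi_I|>v$ is at most $Ce^{-cv/\epsilon_0}$. Given $\epsilon>0$ we can therefore choose $\epsilon_0\le\epsilon$ so that
$$\big(|e^{\psi-\psi_I}-1|^2\big)_I\le\epsilon^2\qquad\text{for all }\psi\in\mathcal G\text{ and all }I\subset[0,1].\tag{6.9}$$
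The absolute constant $\epsilon\le1/20$ is fixed in Step 4.

We next choose $b_0$ so that $\mathbf P(\phi\in\mathcal G)\ge1/2$. Consider the at most $\tau^{-2}$ intervals with endpoints in $\tau\mathbb Z$. For each of them $\operatorname{osc}_I\phi$ has mean at most $Cb\sqrt J$. By (6.6) it is a $Cb$-Lipschitz function of the $\zeta_m$. Gaussian concentration shows that the maximum over these intervals has mean at most $Cb\sqrt J$.

By Dudley's bound and concentration, the same is true of $\sup_{|s-t|\le\tau}|\phi(s)-\phi(t)|$. Every interval of length at least $\tau$ lies in a grid interval at most three times as long. Hence
$$\mathbf E\sup_I\operatorname{osc}_I\phi\le Cb_0,\qquad\mathbf E\sup|\phi|\le CbJ.$$
Also $\mathbf E|\phi_{[0,1]}|\le Cb$. By Markov's inequality a small absolute constant $b_0$ suffices.

Define
$$\gamma(t)=\frac{\sqrt{-1}}2+2\int_0^te^{\phi(s)}\,ds,\qquad0\le t\le1.$$
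If $\phi\in\mathcal G$, then (6.9) shows that $|\gamma(t)-\gamma(0)-2t|\le8\epsilon<1/2$. The curve therefore contains an arc which crosses the unit square from left to right. We condition on $\phi\in\mathcal G$ and let $\Gamma$ consist of the tiles meeting the first such arc. This is a corridor.

By (6.9) the length of any subarc of $\gamma$ is at most twice the distance between its ends. The $3\eta$-neighborhood $U$ of the curve which defines $\Gamma'$ therefore satisfies
$$\operatorname{area}(U\cap\mathcal D)\le C\eta r\qquad\text{for every disc }\mathcal D\text{ of radius }r.\tag{6.10}$$
We fix $U$ from now on.

*Step 3. Reduction to separated times.* Put $\chi(t)=|\gamma'(t)|\,1_U(\gamma(t))$ and $M=\int_0^1\chi$. Within distance $\eta$ of each common tile, $\gamma$ has an arc of length $\eta$, and this arc lies in $U$. A point is within distance $\eta$ of at most 16 tiles. Thus $|\Gamma\cap\Gamma'|\le16M/\eta$.

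On $\mathcal G$ the integral of $\chi$ over an interval of length $\tau$ is at most $2\tau e^{J/2}=\eta$. The substitution $t\mapsto\int_0^t\chi$ therefore gives
$$\frac{(M-k\eta)_+^k}{k!}\le\int_{\mathcal T_k}\prod_i\chi(t_i)\,dt_1\cdots dt_k.\tag{6.11}$$

*Step 4. Fixed times.* Fix a point of $\mathcal T_k$. Let $\xi=(\phi_{I_i})_{i\le k}$ and let $\Sigma=\mathbf E\xi\xi^*$. We show that
$$\mathbf E\Big[1_{\mathcal G}(\phi)\prod_i\chi(t_i)\Big]\le\frac{(C\eta)^k}{\sqrt{\det\Sigma}\,\prod_i|I_i|}.\tag{6.12}$$

Let $Tx$ be the minimizer in (6.8), and put $\|x\|_*=\|Tx\|$. Then $T$ is linear, $x^*\Sigma^{-1}x=\|x\|_*^2/b^2$, and $\phi^\perp=\phi-T\xi$ is independent of $\xi$. We have
$$\prod_i|\gamma'(t_i)|=2^ke^V\prod_i|e^{\xi_i}|,\qquad V=\operatorname{Re}\sum_i(\phi(t_i)-\xi_i).$$
By (6.7) the centered normal variable $V$ has variance at most $Cb^2Jk\le Ck$, so $\mathbf Ee^V\le C^k$.

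We absorb $e^V$ by changing the measure. By the Cameron–Martin theorem this translates $\phi$ by a fixed function. Under the new measure $\xi$ is still independent of $\phi^\perp$. It has covariance $\Sigma$ and some mean $\xi^0$.

Condition on $\phi^\perp$. The set $\mathcal C=\{x:Tx+\phi^\perp\in\mathcal G\}$ is closed and convex, and we may assume that it is nonempty. For $x\in\mathcal C$ write $\psi=Tx+\phi^\perp$, and define
$$F_i(x)=x_i+\log\big(e^{\psi-x_i}\big)_{I_i}$$
using the principal branch. With $w=F(\xi)$ we have, for $\xi\in\mathcal C$,
$$\gamma(t_i)=\gamma(t_{i-1})+2|I_i|e^{w_i},\qquad|e^{\xi_i}|\le2|e^{w_i}|.\tag{6.13}$$

Differentiating in the direction $y$ gives
$$(F'(x)y-y)_i=\frac{\big((Ty-y_i)(e^{\psi-x_i}-1)\big)_{I_i}}{(e^{\psi-x_i})_{I_i}}.$$
By (6.9) this is at most $2\epsilon\operatorname{osc}_{I_i}Ty$ in modulus. Then (6.8) and (6.6) give $\|F'(x)y-y\|_*\le C\epsilon\|y\|_*$. We fix $\epsilon$ so that $C\epsilon\le1/2$. On the convex set $\mathcal C$ the map $F$ is then injective and 2-Lipschitz for $\|\cdot\|_*$. Its real Jacobian is at least $4^{-k}$.

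Let $x^1$ be the point of $\mathcal C$ nearest to $\xi^0$ in this norm. For $x\in\mathcal C$,
$$\|x-\xi^0\|_*\ge\|x-x^1\|_*\ge\tfrac12\|F(x)-F(x^1)\|_*.$$
The law of $w$, restricted to $\xi\in\mathcal C$, is therefore at most $16^k$ times the complex normal law with mean $F(x^1)$ and covariance $4\Sigma$. Under the latter law $w_i$, given $w_1,\dots,w_{i-1}$, is complex normal with some variance $s_i^2$. Here $\prod s_i^2=4^k\det\Sigma$, and $s_i\le1$ if $b_0$ is small.

Divide $\mathbb C$ into squares of side $s_i$, and consider one with center $\omega_0$. For any $z$ the map $\omega\mapsto z+2|I_i|e^\omega$ is injective on this square. Its Jacobian is of order $|I_i|^2|e^{\omega_0}|^2$, and its image lies in a disc of radius $Cs_i|I_i||e^{\omega_0}|$. By (6.10) the integral of $|e^\omega|1_U(z+2|I_i|e^\omega)$ over the square is at most $C\eta s_i/|I_i|$.

The maxima of the conditional density over the squares have sum at most $C/s_i^2$. Hence
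$$\mathbf E\big[|e^{w_i}|\,1_U(\gamma(t_{i-1})+2|I_i|e^{w_i})\mid w_1,\dots,w_{i-1}\big]\le\frac{C\eta}{s_i|I_i|},$$
where $\gamma(t_{i-1})$ is the function of $w_1,\dots,w_{i-1}$ given by (6.13). Integrating in the order $i=k,\dots,1$ proves (6.12).

*Step 5. The determinant.* We may assume that the lengths $|I_i|$ are distinct. Consider the nearest interval longer than $I_i$ on the left and the nearest on the right. The *parent* of $I_i$ is the shorter of these, or the only one if just one exists. Denote its length by $P_i$, with $P_i=1$ for the longest interval. Put $m_i=\lfloor\log_2(P_i/|I_i|)\rfloor$.

The conditional variance of $\xi_i$, given the means over all longer intervals, is
$$b^2\sup\big\{|\psi_{I_i}|^2/\|\psi\|^2:\ \psi_{I_j}=0\text{ whenever }|I_j|>|I_i|\big\}.$$
By (6.8) it is at least $cb^2$. If $m_i\ge1$, take $\psi=\sum_{0\le j<m_i}\psi_j$, where
$$\psi_j(t)=\Big(1-\frac{\operatorname{dist}(t,I_i)}{2^j|I_i|}\Big)_+.$$
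We have $\|\psi_j\|_2\le C(2^j|I_i|)^{1/2}$ and $\|\psi_j'\|_2\le C(2^j|I_i|)^{-1/2}$. For $j\le j'$ the part of the inner product of $\psi_j$ and $\psi_{j'}$ with weight $|m|$ is at most
$$C\|\psi_j\|_2\|\psi_{j'}'\|_2\le C2^{(j-j')/2}.$$
The other two parts of $\|\psi\|^2$ are bounded by geometric series. Thus $\|\psi\|^2\le Cm_i$, while $\psi_{I_i}=m_i$.

The support of $\psi$ meets at most two longer intervals. Its means over them are bounded because $\int\psi\le CP_i$. By (6.8) these means can be removed, without changing the other means, by a correction of bounded norm. The conditional variance is therefore at least $cb^2(1+m_i)$. Conditioning in order of decreasing length gives
$$\det\Sigma\ge\prod_icb^2(1+m_i).\tag{6.14}$$

*Step 6. Integration.* Use the variables $u_i=\log|I_i|\in[-J,0]$. The parent relation is the binary tree obtained by splitting the sequence at its longest interval and repeating on both sides. There are at most $4^k$ such trees. For a fixed tree we integrate starting at the leaves. Each variable contributes at most $C\int_0^J(1+u)^{-1/2}du\le C\sqrt J$. Hence
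$$\int_{\mathcal T_k}\prod_i\frac{dt_i}{|I_i|\sqrt{1+m_i}}\le(C\sqrt J)^k.$$
Together with (6.11), (6.12) and (6.14) this gives
$$\mathbf E\big[1_{\mathcal G}(\phi)(M-k\eta)_+^k\big]\le k!\,(C\eta\sqrt J/b)^k\le k!\,(C\eta J)^k.$$
The proposition follows because $\mathbf P(\phi\in\mathcal G)\ge1/2$, $k^k\le e^kk!$ and $J\le2\log L$. □
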